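\documentclass[a4paper,11pt]{article}
\usepackage{jheppub,bm,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dd}{{\rm d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{Smallest Hessian eigenvalue in stationary Gaussian landscapes without isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
At a typical minimum of an isotropic random Gaussian landscape with $N$ fields, the smallest Hessian eigenvalue is about $N^{-1/2}$ times the rms second derivative of the potential. This estimate is due to Yamada and Vilenkin. We ask whether another correlation function can do better. Let $\Delta$ be the least curvature at a minimum, with the curvature in each direction measured in units of its rms value. For every $N$ and every smooth stationary Gaussian landscape without flat directions, we prove that the fraction of minima with $\sqrt N\Delta>s$, defined as a ratio of mean numbers, lies between $e^{-s^2/2}$ and $(1+s)e^{-s}$. Separable landscapes attain the lower bound. The upper bound limits the mean of $\sqrt N\Delta$ to $2$, and isotropic landscapes approach $1.844$. We prove a similar two-sided bound for saddles of every index, and we show that the upper bound also holds among the minima above any given energy. Relative to the width of the Hessian spectrum, the smallest eigenvalue can be raised from its isotropic size $1/N$ to $N^{-1/2}$ and no further. In these units we find the optimal upper bound on its tail for every $N$.
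}

\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}

Compactifications of string theory lead to potentials $U(\bm\phi)$ that depend on a large number $N$ of scalar fields and have a great many minima~\cite{BP,Susskind}. A common statistical model for such a landscape is a random Gaussian field. The squared masses in a vacuum are the eigenvalues of the Hessian $\zeta_{ij}=\partial_i\partial_jU$. The smallest one, $\lmin$, tells us how close the vacuum is to a classical instability.

Most of what is known about this spectrum relies on isotropy, which makes the Hessian a matrix from the Gaussian Orthogonal Ensemble (GOE) plus a random multiple of the identity~\cite{Fyodorov04}. Bray and Dean~\cite{BD} found that the spectrum at a typical minimum is a semi-circle whose left edge touches zero. Yamada and Vilenkin~\cite{YV} resolved this edge, using a corrected saddle point approximation and a numerical Fokker--Planck method. They estimated
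\begin{equation}
 \lmin\sim \frac{\sigma}{\sqrt N}\sim\frac{\kappa}{N},
 \label{YVestimate}
\end{equation}
where $\sigma$ is the rms second derivative in a fixed direction and $\kappa$ is the rms Hessian eigenvalue at a generic point. They used this estimate to discuss vacuum decay and the number of fields that take part in inflation.

For isotropic fields there are also exact GOE formulas for the density of stationary points of each index~\cite{FN,AD}, and a numerical study of the light modes at finite $N$~\cite{LHE}. The GOE formulas extend to fields that become isotropic after a linear change of variables~\cite{Fyodorov13}. Some other structured models have been treated at leading order in $N$~\cite{BBM,LF}. The Hessian at the global minimum of a confined landscape was studied in Refs.~\cite{FLD,XZ}, and an eigenvalue of order $N^{-1/2}$ was predicted for typical metastable states of a spin glass in Ref.~\cite{ABM}. All these results concern particular classes of models. They leave open whether \eq{YVestimate} is a consequence of rotational symmetry, and whether a suitably chosen Gaussian landscape could have typical vacua with much heavier fields.

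In this paper we answer this question for all smooth stationary Gaussian landscapes without flat directions. The correlation function is otherwise arbitrary and may depend on $N$ in any way. Fractions of stationary points are ratios of mean numbers, as in Ref.~\cite{YV}. Let $\sigma(v)$ be the rms value of $v^T\zeta v$ at a generic point, and define the \emph{gap} of a minimum by
\begin{equation}
 \Delta=\min_{v\neq0}\frac{v^T\zeta v}{\sigma(v)} .
 \label{gapmin}
\end{equation}
The gap is invariant under linear field redefinitions, and it equals $\lmin/\sigma$ in the isotropic case. Our main result is that, for every $N$, the fraction of minima with $\sqrt N\Delta>s$ satisfies
\begin{equation}
 e^{-s^2/2}\;\le\;\PP_0\big(\sqrt N\Delta>s\big)\;\le\;(1+s)\,e^{-s} .
 \label{main}
\end{equation}
The mean gap thus lies between $1.25/\sqrt N$ and $2/\sqrt N$. The first estimate in \eq{YVestimate} is universal, and no change of the correlation function can raise the mean gap by a factor of $1.6$. The lower bound in \eq{main} is attained. We do not know whether the constant $2$ is optimal, but we show that it cannot be replaced by a number below $1.844$.

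The second estimate in \eq{YVestimate} can be improved, and we find exactly how far. Let $\kappa^2$ be the largest eigenvalue of $\la\zeta^2\ra$. We prove that
\begin{equation}
 \PP_0(\lmin>r)\le e^{-Nr^2/2\kappa^2},
 \label{main2}
\end{equation}
with equality for a sum of $N$ independent, identically distributed one-field potentials. Both upper bounds have versions for saddles of every index, and both hold among the minima above any prescribed energy. To our knowledge, no earlier estimates of these quantities cover a general stationary covariance.

The proof uses two properties of $\det\zeta$. First, it is a harmonic function of the underlying Gaussian variables. This is the cancellation behind the classical formula for the mean Euler characteristic of excursion sets~\cite{AT}. Second, the numbers that govern its growth along a normal to the surface $\det\zeta=0$ also give the principal curvatures of that surface. We combine these facts by integrating along normals, a standard method in comparison geometry~\cite{HK}. Tubes around the set of singular matrices were used to study condition numbers in Ref.~\cite{Demmel}, and the geometry of singular symmetric matrices in the GOE metric was used in Refs.~\cite{AB,LL}. The new step is that the two properties together give a closed differential inequality for the distribution of $\Delta$, from which the covariance drops out.

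We set up the model in Sec.~\ref{sec:fields} and develop the method in Sec.~\ref{sec:method}. The bounds are proved in Sec.~\ref{sec:bounds}. In Sec.~\ref{sec:iso} we compare them with the isotropic landscape. Section~\ref{sec:cosmo} contains two cosmological applications, and Sec.~\ref{sec:concl} our conclusions. Axion potentials are discussed in Appendix~\ref{sec:axion}.

\section{Random Gaussian fields}
\label{sec:fields}

\subsection{Correlators}

Throughout the paper, a \emph{landscape} is a Gaussian field $U$ on $\RR^N$, $N\ge1$, with $C^3$ sample paths, constant mean $\bar U$ and correlation function
\begin{equation}
 \la U(\bm\phi_1)U(\bm\phi_2)\ra-\bar U^2=\int P(\dd q)\,e^{iq\cdot(\bm\phi_1-\bm\phi_2)} .
\end{equation}
We assume that the spectral measure $P$ is not concentrated on a hyperplane through the origin. This only excludes directions along which $U$ is exactly constant.

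At a given point the gradient is independent of $(U,\zeta)$, and
\begin{equation}
 \la(U-\bar U)^2\ra=\int P(\dd q),\quad
 \la U\zeta_{ij}\ra=-\int P(\dd q)\,q_iq_j,\quad
 \la\zeta_{ij}\zeta_{kl}\ra=\int P(\dd q)\,q_iq_jq_kq_l .
 \label{moments}
\end{equation}
The mean of a random vector in a finite-dimensional space is a finite convex combination of its possible values. The moments (\ref{moments}) are therefore reproduced by a measure with finitely many atoms $q_1,\dots,q_M$, whose weights we write as $\ell_a^2$ with $\ell_a>0$. Setting $k_a=\sqrt{\ell_a}\,q_a$, we can represent the joint distribution of $U$ and $\zeta$ at one point as
\begin{equation}
 U(x)=\bar U-\sum_{a=1}^M\ell_ax_a,\qquad \zeta(x)=\sum_{a=1}^Mx_a\,k_ak_a^T ,
 \label{rep}
\end{equation}
where $x\in\RR^M$ has the standard Gaussian density $\gamma(x)$. In this notation
\begin{equation}
 \sigma(v)^2=\sum_a(k_a\cdot v)^4,\qquad \la\zeta^2\ra=\sum_a|k_a|^2k_ak_a^T .
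 \label{sigmakappa}
\end{equation}
Our assumption on $P$ gives $\sigma(v)>0$ for $v\ne0$, so the vectors $k_a$ span $\RR^N$. We denote by $\sigma_-$ and $\sigma_+$ the minimum and maximum of $\sigma(v)$ over unit vectors, and by $\kappa^2$ the largest eigenvalue of $\la\zeta^2\ra$.

\subsection{Probability distribution at stationary points}

The index of a symmetric matrix is the number of its negative eigenvalues. Let
\begin{equation}
 \D(x)=\det\zeta(x),\qquad \Gamma=\{x:\D(x)=0\},\qquad
 \Omega_j=\{x\notin\Gamma:\ \ind\zeta(x)=j\}
\end{equation}
for $j=0,\dots,N$. Each $\Omega_j$ is an open cone. It is nonempty, because we can choose a basis among the $k_a$, give the corresponding $x_a$ any signs, and set the other $x_a$ to zero.

We use the Kac--Rice formula (Ref.~\cite{AW}, Chapter 6). Under our assumptions it states that stationary points are almost surely nondegenerate, and that the mean number per unit volume of those with $(U,\zeta)$ in a Borel set $E$ is $p_{\nabla U}(0)\,\la|\det\zeta|\,\mathbf 1_E\ra$. Here $p_{\nabla U}$ is the density of the gradient. The fraction of stationary points of index $j$ with a given property is thus computed from
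\begin{equation}
 \PP_j(\dd x)=\frac1{Z_j}\,|\D(x)|\,\mathbf 1_{\Omega_j}(x)\,\gamma(x)\,\dd x ,
 \label{Pj}
\end{equation}
where $Z_j$ is a normalization constant. We write $\la\cdots\ra_j$ for averages over $\PP_j$. Minima correspond to $j=0$.

We shall also consider minima above an energy $U_*$, where $U_*$ is any number with $\PP_0(U>U_*)>0$. We denote $\PP_0$ conditioned on $U>U_*$ by $\PP_*$, and its averages by $\la\cdots\ra_*$. The choice $U_*=0$ selects the de Sitter vacua.

\subsection{The gap}
\label{sec:gap}

For any index, let $\lmin$ be the smallest absolute value of an eigenvalue of $\zeta$, and define the gap by
\begin{equation}
 \Delta(x)=\operatorname{dist}(x,\Gamma).
\end{equation}
Equivalently, $\Delta$ is the least value of $\|h\|$ with $\det(\zeta-h)=0$, where $\|h\|=\min\{|z|:\zeta(z)=h\}$. The Gaussian density of the Hessian on its support is proportional to $e^{-\|\zeta\|^2/2}$. So $\Delta$ is the number of standard deviations that separate $\zeta$ from a singular matrix, and it does not depend on the choice of the representation (\ref{rep}).

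Let $\nu_v\in\RR^M$ be the unit vector with components $(k_a\cdot v)^2/\sigma(v)$. Then
\begin{equation}
 x\cdot\nu_v=\frac{v^T\zeta(x)v}{\sigma(v)} .
 \label{nuv}
\end{equation}
The cone $\Omega_0$ is the intersection of the half-spaces $x\cdot\nu_v>0$, so at a minimum the gap is given by \eq{gapmin}. Equation (\ref{nuv}) also shows that the operator norm of $\zeta(z)$ is at most $\sigma_+|z|$. Hence
\begin{equation}
 \lmin\le\sigma_+\Delta\quad\text{for any index},\qquad
 \lmin\ge\sigma_-\Delta\quad\text{at minima}.
 \label{compare}
\end{equation}

Two examples will be used repeatedly. In an \emph{isotropic} landscape,
\begin{equation}
 \la\zeta_{ij}\zeta_{kl}\ra=A(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),
 \label{isocorr}
\end{equation}
so $\sigma_\pm=\sqrt{3A}$ and $\kappa^2=(N+2)A$. For a unit vector $v$ we have $\zeta(\nu_v)=\sqrt{A/3}\,(I+2vv^T)$. If $\zeta(x)v=\lambda v$, then $\zeta(x-\lambda\nu_v/\sqrt{3A})$ annihilates $v$. Together with \eq{compare}, this gives
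\begin{equation}
 \Delta=\lmin/\sqrt{3A}
 \label{isogap}
\end{equation}
for every index.

In a \emph{separable} landscape, $U=\sum_iU_i(\phi_i)$ with independent terms. The Hessian is diagonal, with independent entries of variance $\sigma_i^2$, and $\Delta=\min_i|\zeta_{ii}|/\sigma_i$. Under $\PP_j$ the ratios $|\zeta_{ii}|/\sigma_i$ are independent and have the Rayleigh density $te^{-t^2/2}$ familiar from one dimension. Therefore
\begin{equation}
 \PP_j(\Delta>t)=e^{-Nt^2/2}\qquad\text{(separable landscape)}.
 \label{separable}
\end{equation}

\section{Method of normal coordinates}
\label{sec:method}

Without isotropy we have no formula for the joint density of the eigenvalues. We shall instead describe a Hessian by its gap and by the nearest point of $\Gamma$.

Suppose that $\zeta(y)$ has a one-dimensional kernel, spanned by $v$. Its adjugate is then a nonzero multiple of $vv^T$. Since $\partial_a\D=k_a^T\operatorname{adj}(\zeta)k_a$, the gradient $\nabla\D(y)$ is a nonzero multiple of $\nu_v$. We call such a point of $\Gamma$ \emph{regular}. At all other points of $\Gamma$ the gradient vanishes.

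Near a regular point $\Gamma$ is a smooth hypersurface, and the index changes by one across it. Let $\Gamma_j$ be the set of regular points that have $\Omega_j$ on one side, and let $\dd\omega$ be its area element. The unit normal pointing into $\Omega_j$ is $\nu(y)=\epsilon\,\nu_v$, where the sign $\epsilon=\pm1$ is locally constant. For $j=0$ we have $\epsilon=1$.

\subsection{Integration by parts}

We call a function $F$ on $\RR^M$ admissible if it is locally Lipschitz, vanishes on $\Gamma$, and has a polynomially bounded gradient.

\begin{lemma}
\label{lem:parts}
For admissible $F$ and every $j$,
\begin{equation}
 N\la F\ra_j=\big\la\nabla F\cdot\nabla\ln|\D|\big\ra_j .
 \label{parts}
\end{equation}
If in addition $F\ge0$, then
\begin{equation}
 N\la F\ra_*\le\big\la\nabla F\cdot\nabla\ln\D\big\ra_* .
 \label{parts*}
\end{equation}
Finally,
\begin{equation}
 \B_j(\dd y)=\frac{|\nabla\D(y)|\,\gamma(y)}{NZ_j}\,\dd\omega(y)
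 \label{Bj}
\end{equation}
is a probability measure on $\Gamma_j$.
\end{lemma}

\begin{proof}
Each $x_a$ multiplies a matrix of rank at most one, so $\D$ is affine in each variable separately. In particular $\nabla^2\D=0$. It is also homogeneous of degree $N$, so $x\cdot\nabla\D=N\D$. Therefore
\begin{equation}
 \nabla\cdot(\gamma\nabla\D)=-N\gamma\D .
\end{equation}
The function $F\mathbf 1_{\Omega_j}$ is locally Lipschitz, because $F$ vanishes on the boundary of $\Omega_j$. We multiply by this function and integrate by parts over $\RR^M$. Since $|\D|=(-1)^j\D$ on $\Omega_j$, the result is \eq{parts}.

Next we apply \eq{parts} with $j=0$ to $F\chi(U)$, where $\chi$ is a smooth nondecreasing cutoff with values in $[0,1]$. The term in which the gradient acts on $\chi$ is
\begin{equation}
 -F\chi'(U)\sum_a\ell_a\,k_a^T\zeta^{-1}k_a\le0 .
\end{equation}
We drop it and let $\chi$ tend pointwise to the indicator of $U>U_*$. This gives \eq{parts*}.

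For the last statement, fix $a$ and consider a line parallel to the $a$-th axis. The derivative $\partial_a\D$ is constant on this line. If it is nonzero, the line crosses $\Gamma$ once, transversally, at a regular point $y$. The line then meets $\Omega_j$ exactly when $y\in\Gamma_j$, and it does so in a half-line ending at $y$. For either orientation of the half-line, the integral of $x_a\gamma\,\partial_a|\D|$ over it is $|\partial_a\D|\,\gamma(y)$. Lines with $\partial_a\D=0$ contribute nothing. The volume element of the other $M-1$ coordinates is $|\nu_a|\dd\omega$, and $|\partial_a\D|=|\nu_a||\nabla\D|$. Hence
\begin{equation}
 \int_{\Omega_j}x_a\,\partial_a|\D|\,\gamma\,\dd x=\int_{\Gamma_j}\nu_a^2\,|\nabla\D|\,\gamma\,\dd\omega .
\end{equation}
Summing over $a$, we obtain $NZ_j=\int_{\Gamma_j}|\nabla\D|\gamma\,\dd\omega$.
\end{proof}

\subsection{Probability distribution along a normal}

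For $y\in\Gamma_j$ let
\begin{equation}
 \tau(y)=\sup\{t\ge0:\ \Delta(y+t\nu(y))=t\} .
\end{equation}
This is how far we can move along the normal while $y$ remains a nearest point of $\Gamma$. It may be infinite.

\begin{lemma}
\label{lem:normal}
The map $(y,t)\mapsto y+t\nu(y)$, with $y\in\Gamma_j$ and $0<t<\tau(y)$, is injective and covers $\Omega_j$ up to a null set. For each $y$ there are real numbers $c_1,\dots,c_{N-1}$ such that, in these coordinates,
\begin{equation}
 |\D|=|\nabla\D(y)|\;t\prod_i(1+tc_i),\qquad
 \dd x=\prod_i(1-2tc_i)\,\dd\omega\,\dd t,\qquad
 \gamma=\gamma(y)\,e^{-t^2/2}.
 \label{three}
\end{equation}
All the factors $1+tc_i$ and $1-2tc_i$ are positive for $t<\tau(y)$. If $j=0$, then all $c_i\ge0$.
\end{lemma}

\begin{proof}
\emph{Nearest points are regular.} Let $y$ be a point of $\Gamma$ nearest to $x\in\Omega_j$. Let $K$ be the kernel of $\zeta(y)$, and $d\ge1$ its dimension. Consider the vectors $h$ for which the quadratic form $\zeta(h)|_K$ is nondegenerate. For small $\eta>0$, first-order perturbation theory gives
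\begin{equation}
 \ind\zeta(y+\eta h)=\ind\zeta(y)+\ind\zeta(h)|_K .
\end{equation}
If $h\cdot(x-y)>0$, the point $y+\eta h$ lies in the open ball of radius $\Delta(x)$ about $x$, and this ball is contained in $\Omega_j$. So $\ind\zeta(h)|_K$ takes only one value in this open half-space. Replacing $h$ by $-h$, we see that it takes only one value in the opposite half-space. On the other hand, the projections of the $k_a$ span $K$, so each of the values $0,\dots,d$ occurs on a nonempty open set of $h$. Therefore $d=1$.

It follows that every $x\in\Omega_j$ has the form $y+t\nu(y)$ with $y\in\Gamma_j$ and $0<t\le\tau(y)$. For $t<\tau(y)$ the nearest point is unique, by the triangle inequality. The function $\tau$ is upper semicontinuous, so its graph is a null set in $\Gamma_j\times\RR$. The image of the graph under our smooth map is then also null. This proves the first statement.

\emph{The determinant.} Normalize the kernel vector of $\zeta(y)$ by $\sigma(v)=1$, so that $\nu_a=\epsilon(k_a\cdot v)^2$. Then $\zeta(\nu)=\epsilon n$, where
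\begin{equation}
 n=\sum_a(k_a\cdot v)^2k_ak_a^T,\qquad v^Tnv=1 .
\end{equation}
The subspace $V=\{v':v^Tnv'=0\}$ is a complement to $v$. We fix an orthonormal basis in it. Let $Y$ be the restriction of the quadratic form $\zeta(y)$ to $V$, which is invertible. Define $R:V\to\RR^M$ by
\begin{equation}
 (Rv')_a=(k_a\cdot v)(k_a\cdot v').
\end{equation}
The restriction of $n$ to $V$ is $R^TR$. Also $\nu\cdot Rv'=\epsilon\,v^Tnv'=0$, so the range of $R$ is tangent to $\Gamma_j$.

Let $c_i$ be the eigenvalues of $\epsilon Y^{-1}R^TR$. The nonzero ones coincide, with multiplicities, with the nonzero eigenvalues of the symmetric matrix $\epsilon RY^{-1}R^T$. They are therefore real. For $j=0$ they are nonnegative, since $\epsilon=1$ and $Y>0$.

In the decomposition $\RR v\oplus V$, the quadratic form $\zeta(y+t\nu)=\zeta(y)+\epsilon tn$ is block diagonal, with blocks $\epsilon t$ and $Y+\epsilon tR^TR$. So $\D(y+t\nu)$ is a constant times $t\prod_i(1+tc_i)$. The constant is the derivative at $t=0$, which is $\pm|\nabla\D(y)|$. No factor vanishes for $0<t<\tau(y)$, because $\D\ne0$ there. This gives the first formula in \eq{three}.

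\emph{The volume element.} Let $y$ move in $\Gamma_j$ with velocity $h$. Differentiating $\sigma(v)^2=1$, we find $v^Tn\dot v=0$, that is, $\dot v\in V$. Differentiating $\zeta(y)v=0$, we find $\zeta(y)\dot v=-\zeta(h)v$. For $v'\in V$ we have $v'^T\zeta(h)v=h\cdot Rv'$, so $Y\dot v=-R^Th$. Therefore
\begin{equation}
 \dot\nu=2\epsilon R\dot v=-2\epsilon\,RY^{-1}R^Th .
\end{equation}
The Jacobian of our map is the determinant of $1-2t\epsilon RY^{-1}R^T$ on the tangent space, which equals $\prod_i(1-2tc_i)$. The same operator is the Hessian at $y'=y$ of the function $\frac12|y+t\nu(y)-y'|^2$ on $\Gamma_j$. For $t<\tau(y)$ this function has a minimum at $y$, so $1-2tc_i\ge0$. As this holds for all $t<\tau(y)$, the inequality is strict.

Finally, $y\cdot\nu=\epsilon\,v^T\zeta(y)v=0$, which gives the formula for $\gamma$.
\end{proof}

For $0<t<\tau(y)$ we define
\begin{equation}
 w(y,t)=e^{-t^2/2}\prod_i(1+tc_i)(1-2tc_i),\qquad
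 b(y,t)=\sum_i\frac{tc_i}{1+tc_i},
 \label{wb}
\end{equation}
and we set $w=b=0$ for $t\ge\tau(y)$. By the two lemmas, the distribution (\ref{Pj}) becomes
\begin{equation}
 \PP_j(\dd x)=N\,t\,w(y,t)\,\dd t\,\B_j(\dd y),\qquad \Delta=t .
 \label{disint}
\end{equation}
The function $\Delta$ has Lipschitz constant one and grows at unit rate along the normals, so $\nabla\Delta=\nu$ almost everywhere. By \eq{three},
\begin{equation}
 \nabla\Delta\cdot\nabla\ln|\D|=\frac{1+b}{t} .
 \label{drift}
\end{equation}

Using $\ln(1+z)\le z$ and then $z/(1+z)\le z$, both valid for $z>-1$, we find
\begin{equation}
 \ln w+\frac{t^2}2\;\le\;\sum_i(tc_i-2tc_i)\;\le\;-b\qquad(t<\tau(y)).
 \label{key}
\end{equation}
This holds whatever the signs of the $c_i$. If the determinant favors a large gap along some normal, then the volume element disfavors it at least twice as strongly.

\section{Probability of $\Delta>t$ at stationary points}
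\label{sec:bounds}

\subsection{Stationary points of a given index}

\begin{theorem}
\label{thm:gap}
For every landscape, every index $j$ and every $s\ge0$,
\begin{equation}
 (1-s)\,e^{s}\;\le\;\PP_j\big(\sqrt N\Delta>s\big)\;\le\;(1+s)\,e^{-s} .
 \label{twosided}
\end{equation}
For minima the lower bound can be replaced by $e^{-s^2/2}$, and this value is attained by every separable landscape.
\end{theorem}

\begin{proof}
Let
\begin{equation}
 S(t)=\PP_j(\Delta>t),\qquad W(t)=\int w(y,t)\,\B_j(\dd y).
\end{equation}
We have $S(0)=1$, and $S(t)>0$ for all $t$ because $\Omega_j$ is an open cone. By \eq{disint}, $S$ is absolutely continuous, and for almost every $t$
\begin{equation}
 -S'(t)=NtW(t)<\infty .
 \label{Sprime}
\end{equation}

Now take $F=f(\Delta)$ in \eq{parts}, where $f(0)=0$ and $f'$ is any continuous function with compact support in $(0,\infty)$. The left-hand side is $N\int f'S\,\dd t$. By Eqs.~(\ref{disint}) and (\ref{drift}), the right-hand side is $N\iint f'\,w(1+b)\,\dd t\,\dd\B_j$. This integral converges absolutely, because $|\nabla\D|\gamma$ is integrable. Hence for almost every $t$
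\begin{equation}
 S(t)=\int w\,(1+b)\,\dd\B_j .
 \label{flux}
\end{equation}

Let $\psi(w)=w(1-\ln w)$, with $\psi(0)=0$. This function is concave. It increases strictly on $[0,1]$ and decreases strictly on $[1,\infty)$. Equation (\ref{key}) gives $w(1+b)\le\psi(w)$. Since $\B_j$ is a probability measure, Jensen's inequality yields
\begin{equation}
 S\le\psi(W).
 \label{closed}
\end{equation}
Equations (\ref{Sprime}) and (\ref{closed}) form a differential inequality for $S$ that no longer involves the covariance.

For the upper bound, define $z(t)\ge0$ by $S=(1+z)e^{-z}=\psi(e^{-z})$. Then \eq{closed} implies $W\ge e^{-z}$. The quantity $z^2$ is a $C^1$ function of $S\in(0,1]$, with derivative $-2e^{z}$. Thus
\begin{equation}
 \frac{\dd z^2}{\dd t}=2Nt\,e^zW\ge2Nt
\end{equation}
almost everywhere. Since $z(0)=0$, we get $z\ge\sqrt N\,t$, which is the upper bound.

For the lower bound, define instead $z(t)\in[0,1)$ by $S=(1-z)e^{z}=\psi(e^{z})$. Now \eq{closed} implies $W\le e^z$, and $\dd z^2/\dd S=-2e^{-z}$. So $\dd z^2/\dd t\le2Nt$ and $z\le\sqrt N\,t$. The function $(1-z)e^z$ decreases for $z\ge0$, and the lower bound follows.

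For minima we have $b\ge0$, so \eq{flux} gives $W\le S$. Then $-S'\le NtS$, and $S\ge e^{-Nt^2/2}$. Equality in the separable case is \eq{separable}.
\end{proof}

Integrating these bounds over $s$, we obtain
\begin{equation}
 \sqrt{\pi/2}\le\sqrt N\la\Delta\ra_0\le2,\qquad
 e-2\le\sqrt N\la\Delta\ra_j\le2 .
 \label{means}
\end{equation}
The two sides of \eq{twosided} agree to second order in $s$. The abundance of nearly degenerate stationary points is therefore universal, including its coefficient:
\begin{equation}
 \PP_j\big(\sqrt N\Delta\le s\big)=\tfrac12s^2+{\cal O}(s^3).
 \label{sumrule}
\end{equation}
The constant in the error term does not depend on the landscape, on $N$ or on $j$.

\subsection{Minima above a given energy}

Minima above a high energy may be a tiny fraction of all minima, so Theorem~\ref{thm:gap} says little about them directly. The upper bound nevertheless survives without any loss.

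\begin{theorem}
\label{thm:dS}
For every landscape, every $U_*$ with $p_*\equiv\PP_0(U>U_*)>0$, and every $s\ge0$,
\begin{equation}
 \PP_*\big(\sqrt N\Delta>s\big)\le(1+s)\,e^{-s}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\begin{equation}
 w_*=\frac{w}{p_*}\,\mathbf 1\{U(y+t\nu)>U_*\},\qquad
 W_*=\int w_*\,\dd\B_0,\qquad S_*(t)=\PP_*(\Delta>t).
\end{equation}
As before, $-S_*'=NtW_*$. Also $W_*\le1/p_*$, by \eq{key} and $b\ge0$. We repeat the derivation of \eq{flux}, now with $f'\ge0$ and with \eq{parts*} in place of \eq{parts}. For almost every $t$ this gives
\begin{equation}
 S_*\le\int w_*(1+b)\,\dd\B_0 .
 \label{flux*}
\end{equation}

All $\nu_a$ and $\ell_a$ are nonnegative, so $U$ does not increase along a normal. For fixed $y$, the function $w_*$ therefore equals $w/p_*$ on an initial interval of $t$ and vanishes afterwards. On that interval
\begin{equation}
 t\,\partial_t\ln w=-t^2+b-2\sum_i\frac{tc_i}{1-2tc_i}\le-b ,
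\end{equation}
and hence $\partial_t(w_*/t)\le-w_*(1+b)/t^2$. Any jump at the end of the interval is downward. Integrating over $t$ and $y$ and using \eq{flux*}, we find for $0<t_1<t_2$
\begin{equation}
 \frac{W_*(t_2)}{t_2}-\frac{W_*(t_1)}{t_1}\le-\int_{t_1}^{t_2}\frac{S_*}{t^2}\,\dd t .
 \label{second}
\end{equation}

The functions $S_+=(1+\sqrt Nt)e^{-\sqrt Nt}$ and $W_+=e^{-\sqrt Nt}$ obey $-S_+'=NtW_+$, and they satisfy \eq{second} with equality. Let $\Phi=S_*-S_+$, and suppose that it is positive somewhere. On a maximal interval where $\Phi>0$, \eq{second} shows that $\Phi'/(Nt^2)=(W_+-W_*)/t$ is nondecreasing. Thus $\Phi$ is a convex function of $t^3$ on this interval. It tends to zero at both ends, since $\Phi(0)=\Phi(\infty)=0$. Such a function cannot be positive, so $\Phi\le0$ everywhere.
\end{proof}

The direction of the energy constraint matters. Minima far \emph{below} the typical energy have a much larger gap, already in the isotropic model~\cite{BD}.

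\subsection{The smallest eigenvalue and the width of the spectrum}

The variable used in Ref.~\cite{YV} is $\mu=\lambda/\sqrt{2AN}$, which is close to $\lambda/(\sqrt2\kappa)$ at large $N$. The estimate $\mu_{\min}\sim1/N$ thus compares $\lmin$ with the width of the spectrum. We now determine how large this ratio can be.

\begin{theorem}
\label{thm:eig}
For every landscape, every index $j$ and every $r\ge0$,
\begin{equation}
 \PP_j(\lmin>r)\le e^{-Nr^2/2\kappa^2},
 \label{eigupper}
\end{equation}
with equality for a separable landscape with identically distributed terms. The same upper bound holds for $\PP_*$. If $\la\zeta^2\ra=\kappa^2I$, then minima also satisfy
\begin{equation}
 \PP_0(\lmin>r)\ge e^{-N^2r^2/2\kappa^2}.
 \label{eiglower}
\end{equation}
\end{theorem}

\begin{proof}
The function $\lmin(x)=\min_{|v|=1}|\zeta(x)v|$ is Lipschitz and vanishes on $\Gamma$. Let $x\notin\Gamma$ be a point where it is differentiable, and let $v$ be a unit eigenvector of $\zeta(x)$ with eigenvalue $\pm\lmin$. The function $x'\mapsto|\zeta(x')v|$ lies above $\lmin$ and touches it at $x$, so their gradients agree there. This gives $\partial_a\lmin=\pm(k_a\cdot v)^2$. Since $|\partial_a\ln|\D||=|k_a^T\zeta^{-1}k_a|\le|k_a|^2/\lmin$, \eq{sigmakappa} implies
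\begin{equation}
 \nabla\lmin\cdot\nabla\ln|\D|\le\frac{v^T\la\zeta^2\ra v}{\lmin}\le\frac{\kappa^2}{\lmin} .
\end{equation}

Put $X=N\lmin^2/2\kappa^2$ and take $F=f(X)$ in Lemma~\ref{lem:parts}, where $f(0)=0$ and $f'\ge0$ is continuous with compact support in $(0,\infty)$. We obtain $\la f(X)\ra\le\la f'(X)\ra$, both for $\PP_j$ and for $\PP_*$. If $G(z)$ is the probability that $X>z$, this says that $G\,\dd z\le-\dd G$ as measures on $(0,\infty)$. So $e^zG(z)$ is nonincreasing, which proves \eq{eigupper}. In a separable landscape with identically distributed terms we have $\lmin=\kappa\Delta$, and equality follows from \eq{separable}.

If $\la\zeta^2\ra=\kappa^2I$, taking the trace gives $\sum_a|k_a|^4=N\kappa^2$. For a unit vector $v$, the Cauchy--Schwarz inequality then gives
\begin{equation}
 \kappa^2=\sum_a|k_a|^2(k_a\cdot v)^2\le\sqrt N\,\kappa\,\sigma(v).
\end{equation}
Thus $\sigma_-\ge\kappa/\sqrt N$, and \eq{eiglower} follows from \eq{compare} and Theorem~\ref{thm:gap}.
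\end{proof}

For landscapes with $\la\zeta^2\ra=\kappa^2I$ we conclude that
\begin{equation}
 \frac{\sqrt{\pi/2}}{N}\le\frac{\la\lmin\ra_0}{\kappa}\le\frac{\sqrt{\pi/2}}{\sqrt N} .
 \label{range}
\end{equation}
The isotropic value $1/N$ is therefore the smallest possible order in this class.

Every intermediate power of $N$ occurs. To see this, divide the fields into groups of $m$, and let $U$ be a sum of independent copies of an isotropic landscape, one for each group. The Hessian has independent diagonal blocks, and $\Delta$ is the smallest of their gaps. So \eq{isogap} still holds, while $\kappa^2=(m+2)A$. By \eq{means}, $\la\lmin\ra_0/\kappa$ is then of order $(mN)^{-1/2}$.

\section{Comparison with the isotropic landscape}
\label{sec:iso}

In the isotropic model $\sqrt N\Delta=\sqrt{2/3}\,N\mu_{\min}$. Equations (\ref{means}) and (\ref{sumrule}) become
\begin{equation}
 \frac{\sqrt{3\pi}}{2N}\le\la\mu_{\min}\ra_0\le\frac{\sqrt6}{N},\qquad
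 \PP_0(\mu_{\min}\le\mu)=\tfrac13N^2\mu^2+{\cal O}(N^3\mu^3).
\end{equation}
The first relation proves the estimate of Ref.~\cite{YV} for every $N$. The second shows that the exponential approximation to the tail in Sec.~4.1 of that paper does not hold for $\mu\ll1/N$. It corresponds to a slope $2N/3$ for the contribution of the smallest eigenvalue to the normalized density $\rho(\mu)$ at the origin. The Fokker--Planck calculation in Sec.~5.3 of Ref.~\cite{YV} gave about $0.5N$, in a range where its authors expected limited accuracy.

To see how much is lost in our upper bound, we compute the limiting distribution in this model. The answer is the known hard-edge law for real Wishart matrices built from $N\times(N+3)$ Gaussian matrices~\cite{Edelman,Forrester}. This is to be expected, since both ensembles carry one power of the determinant. We give a direct derivation, which also fixes the scale.

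\begin{proposition}
\label{prop:iso}
For isotropic landscapes,
\begin{equation}
 \lim_{N\to\infty}\PP_0\big(\sqrt N\Delta>s\big)=e^{-\sqrt3s}\sum_{l=0}^\infty\frac{(2\sqrt3\,s)^l}{l!\,(l+1)!},
 \qquad
 \lim_{N\to\infty}\sqrt N\la\Delta\ra_0=\frac{e^2-1}{2\sqrt3}=1.844\ldots
 \label{isolimit}
\end{equation}
\end{proposition}

\begin{proof}
We rescale $U$ so that $A=1$. The Gaussian density of $\zeta$ is proportional to $e^{-Q}$, where~\cite{Fyodorov04,YV}
\begin{equation}
 Q=\frac1{4A}\Big[\Tr\zeta^2-\frac{(\Tr\zeta)^2}{N+2}\Big].
 \label{Q}
\end{equation}
Let $f(0)=0$ and $f'\in C_c^\infty(0,\infty)$. By \eq{isocorr}, at a minimum we have $\nabla\lmin\cdot\nabla\ln\D=\Tr\zeta^{-1}+2/\lmin$. So \eq{parts} gives
\begin{equation}
 N\la f(\lmin)\ra_0=\big\la f'(\lmin)\,(\Tr\zeta^{-1}+2/\lmin)\big\ra_0 .
\end{equation}
The integral of $f'(\lmin)\mathbf 1_{\zeta>0}\det\zeta\,e^{-Q}$ over all symmetric matrices is unchanged by the substitution $\zeta\to\zeta+\eta I$. Differentiating at $\eta=0$, we find
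\begin{equation}
 \Big\la f''(\lmin)+f'(\lmin)\Big(\Tr\zeta^{-1}-\frac{\Tr\zeta}{N+2}\Big)\Big\ra_0=0 .
\end{equation}
We eliminate $\Tr\zeta^{-1}$ and introduce $X=\sqrt N\lmin=\sqrt{3N}\Delta$ and $\Theta=\Tr\zeta/[(N+2)\sqrt N]$. For the same class of functions $f$,
\begin{equation}
 \big\la f''(X)-(\Theta+2/X)f'(X)+f(X)\big\ra_0=0 .
 \label{stein}
\end{equation}

Next we control $\Theta$. The Gaussian variance of $\Tr\zeta$ is $N(N+2)$, so $\Theta=u\cdot x/\sqrt{N+2}$ for a unit vector $u\in\RR^M$. The density of $\PP_0$ relative to $\gamma$ is log-concave. For such a measure, the Brascamp--Lieb inequality~\cite{BL} states that $u\cdot x$ has variance at most one. The variance of $\Theta$ therefore tends to zero.

To bound its mean, let $I(p)$ be the entropy, relative to $\gamma$, of the probability density proportional to $\D^p\mathbf 1_{\Omega_0}\gamma$. The derivative $I'(p)$ is $p$ times the variance of $\ln\D$ under that density, so $I(1)\le I(2)$. Gross's inequality~\cite{Gross} states that $\int g^2\ln g^2\,\gamma\,\dd x\le2\int|\nabla g|^2\gamma\,\dd x$ when $\int g^2\gamma\,\dd x=1$. For $g\propto\D\mathbf 1_{\Omega_0}$, \eq{parts} with $F=\D$ gives $\int|\nabla g|^2\gamma\,\dd x=N$. Hence $I(1)\le2N$. By Jensen's inequality, $\beta\la u\cdot x\ra_0\le I(1)+\beta^2/2$ for every real $\beta$. So $\la u\cdot x\ra_0\le2\sqrt N$, and $0\le\la\Theta\ra_0\le2$.

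By Theorem~\ref{thm:gap}, the distributions of $X$ are tight on $(0,\infty)$. Take a subsequence along which $\la\Theta\ra_0\to\theta\in[0,2]$ and $X$ converges in distribution. Let $G(z)$ be the limiting probability that $X>z$. Theorem~\ref{thm:gap} gives $G>0$ and $G(0+)=1$. In the limit, \eq{stein} says that
\begin{equation}
 G''+(\theta+2/z)\,G'+G=0
 \label{ode}
\end{equation}
on $(0,\infty)$, in the sense of distributions and hence in the ordinary sense.

The function $h=ze^{\theta z/2}G$ satisfies $h''+(1-\theta^2/4-\theta/z)h=0$. If $\theta<2$, it has zeros by Sturm's comparison theorem, which contradicts $G>0$. So $\theta=2$. The function $g=e^zG$ then obeys $zg''+2g'-2g=0$. This equation has exponents $0$ and $-1$ at the origin, and its only solution with $g(0+)=1$ is $\sum_l(2z)^l/[l!(l+1)!]$.

The limit is thus the same along all subsequences, and setting $z=\sqrt3s$ gives the first formula in \eq{isolimit}. The means converge because of the upper bound in Theorem~\ref{thm:gap}, and $\int_0^\infty G\,\dd z=\sum_l2^l/(l+1)!=(e^2-1)/2$.
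\end{proof}

Comparing with \eq{means}, we see that at large $N$ no landscape has a mean gap at minima that exceeds the isotropic one by as much as $9\%$.

\section{Applications in cosmology}
\label{sec:cosmo}

\subsection{Vacuum stability}

We take the fields to be canonically normalized. Any constant positive kinetic matrix can be brought to this form by a linear redefinition, which preserves our class of landscapes. By \eq{compare} and Theorems~\ref{thm:gap} and \ref{thm:dS}, the squared mass of the lightest field obeys
\begin{equation}
 \sqrt{\frac\pi2}\,\frac{\sigma_-}{\sqrt N}\le\la\lmin\ra_0\le\frac{2\sigma_+}{\sqrt N},
 \qquad \la\lmin\ra_*\le\frac{2\sigma_+}{\sqrt N} .
\end{equation}
Suppose the rms curvature in every direction is of order $U_0/\Lambda^2$, where $U_0$ is the energy scale of the landscape and $\Lambda$ its correlation length. Then $\la\lmin\ra_0\sim U_0/(\Lambda^2\sqrt N)$, whatever the correlations between different directions. This is the input that Ref.~\cite{YV} uses in the Dine--Paban estimate~\cite{DP} of the tunneling action. Our bounds concern only the masses, and we make no claim about the exact action.

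We can also state the result without reference to any scale.

\begin{corollary}
In every landscape, the smallest and largest Hessian eigenvalues at minima satisfy $\la\lmin/\lambda_{\max}\ra_0\le5/\sqrt N$.
\end{corollary}

\begin{proof}
Fix a unit vector $v$ with $\sigma(v)=\sigma_+$, and let $\xi=x\cdot\nu_v$. Then $\lambda_{\max}\ge v^T\zeta v=\sigma_+\xi$, so $\lmin/\lambda_{\max}\le\Delta/\xi$. Since $\zeta(\nu_v)$ is positive semidefinite, a line parallel to $\nu_v$ either misses $\Omega_0$ or meets it in a half-line $\xi>\xi_0\ge0$. On this half-line the Cauchy--Schwarz inequality gives
\begin{equation}
 \partial_\xi\ln\D=\sum_a\frac{(k_a\cdot v)^2}{\sigma_+}\,k_a^T\zeta^{-1}k_a
 \ge\sum_a\frac{(k_a\cdot v)^4}{\sigma_+\,v^T\zeta v}=\frac1\xi .
\end{equation}
On each line, the conditional density of $\xi$ is therefore the Rayleigh density times a nondecreasing function. It follows that $\la\xi^{-3/2}\ra_0$ is at most the Rayleigh moment $\int_0^\infty t^{-1/2}e^{-t^2/2}\dd t<2.16$. Theorem~\ref{thm:gap} gives $\la\Delta^3\ra_0\le24N^{-3/2}$. By H\"older's inequality, $\sqrt N\la\Delta/\xi\ra_0\le24^{1/3}\,(2.16)^{2/3}<5$.
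\end{proof}

A hierarchy of at least order $\sqrt N$ between squared masses is thus present in typical vacua of every landscape in our class.

\subsection{Multi-field inflation}

Inflation near an inflection point is expected to be single-field if the remaining fields are heavier than the Hubble rate $H$. In Sec.~6.2 of Ref.~\cite{YV}, inflection points of an isotropic landscape are described by $\lambda_1=0$ and the density
\begin{equation}
 P_{\rm infl}\propto e^{-Q}\prod_{i\ge2}\lambda_i^2\prod_{l>i\ge2}(\lambda_l-\lambda_i),
 \qquad 0<\lambda_2<\dots<\lambda_N ,
 \label{infl}
\end{equation}
with $Q$ given by \eq{Q}.

\begin{corollary}
In the ensemble (\ref{infl}), for every $N\ge2$ and $r\ge0$,
\begin{equation}
 P_{\rm infl}(\lambda_2>r)\ge\exp\Big[-\frac{3(N-1)r^2}{8A}\Big].
\end{equation}
\end{corollary}

\begin{proof}
On $\Gamma_0$ we have $|\nabla\lambda_1|=\sqrt{3A}$ and $|\nabla\D|=\sqrt{3A}\prod_{i\ge2}\lambda_i$. So $\B_0$ is proportional to $\delta(\lambda_1)\prod_{i\ge2}\lambda_i\,\gamma\,\dd x$. The change of variables to eigenvalues supplies the Vandermonde factor, and we see that \eq{infl} is the eigenvalue distribution under $\B_0$.

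By \eq{key} and $(1+b)e^{-b}\le1$, we have $w(1+b)\le e^{-t^2/2}$ for $t<\tau$. Equation (\ref{flux}) and Theorem~\ref{thm:gap} then give
\begin{equation}
 \B_0(\tau>t)\ge e^{t^2/2}S(t)\ge e^{-(N-1)t^2/2}
\end{equation}
for almost every $t$, and hence for all $t$ by right-continuity. In the isotropic case $V$ is the orthogonal complement of $v$, and $c_i=\sqrt{A/3}/\lambda_{i+1}$. If $\tau>t$, then $1-2tc_1>0$ by Lemma~\ref{lem:normal}, that is, $\lambda_2>2t\sqrt{A/3}$. We now set $t=\frac12r\sqrt{3/A}$.
\end{proof}

For a fixed value of $H$, the probability that a second field is lighter than $H$ is thus at most $3NH^4/8A$. With $A\sim U_0^2/\Lambda^4$ and $H^2\sim U_0$ in reduced Planck units, as assumed in Ref.~\cite{YV}, this bound is of order $N\Lambda^4$. Within that ensemble, it proves that a second light field is improbable under their condition $\Lambda\ll N^{-1/4}$.

\section{Conclusions}
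\label{sec:concl}

We asked how much the smallest Hessian eigenvalue in a stationary Gaussian landscape can be increased by giving up isotropy. If the curvature in each direction is measured against its rms value, the gain is at most a small constant factor. The mean gap at minima lies between $1.25/\sqrt N$ and $2/\sqrt N$ for every $N$ and every covariance in our class. Relative to the width of the spectrum, the smallest eigenvalue can be raised from $1/N$ to $N^{-1/2}$, and separable landscapes with identically distributed terms are exactly optimal.

The isotropic and separable models have very different Hessians. One has strongly repelling eigenvalues and extended eigenvectors, while the other is diagonal with independent entries. Our method explains why they have gaps of the same order. The factor $N$ in our bounds is the degree of the harmonic polynomial $\det\zeta$, and no other property of the landscape enters the differential inequality.

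We have not found the optimal upper bound for the gap. The supremum of $\sqrt N\la\Delta\ra_0$ over all landscapes lies between $(e^2-1)/(2\sqrt3)$ and $2$. It would be interesting to know whether the isotropic value is the true one. We also do not know the optimal lower bound for saddles.

\appendix

\section{Axion landscape}
\label{sec:axion}

Consider the potential
\begin{equation}
 U(\bm\theta)=\bar U+\sum_{a=1}^{M}\Lambda_a^4\,r_a\cos(q_a\cdot\bm\theta+\delta_a),
\end{equation}
where the charge vectors $q_a$ are fixed and span $\RR^N$, the scales $\Lambda_a$ are positive, and the phases $\delta_a$ are independent and uniform. Such potentials have been approximated by isotropic Gaussian fields when the charges are random and $M\gg N$~\cite{BEJK,YV}.

If the amplitudes $r_a$ are Rayleigh variables, independent of each other and of the phases, then $U$ is exactly a stationary Gaussian field. Theorems~\ref{thm:gap}--\ref{thm:eig} then apply for every $M\ge N$, every choice of such charges and every hierarchy of the scales $\Lambda_a$.

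Some assumption on the amplitudes is necessary. The potential $\sum_{i=1}^N\cos(\theta_i+\delta_i)$ is stationary but not Gaussian. It has $\zeta=I$ at every minimum and $\sigma_+=1/\sqrt2$, so the gap (\ref{gapmin}) equals $\sqrt2$ for all $N$.

\end{document}
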